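# A Short Proof of the Zhao–Luo Guarantee for the Sparsest Points of Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo proposed a weighted $\ell_1$-algorithm for the sparsest points of a polyhedral set, in which the weight is found by making a dual slack vector dense. Their main guarantee assumes a bounded dual feasible set and a suitable merit function. It says that, for a large enough budget $M$ and small enough parameters $(\varepsilon,\alpha)$, the output is a sparsest point provided that its weighted norm equals one. We prove this theorem for every $M>1$, using one explicit feasible point and the vanishing of a gradient at an interior maximum. The proof needs no optimal weight, no strict complementarity and no perturbation theorem. It also shows that, under the same conditions and with exactly solved subproblems, the weighted norm always exceeds one. Thus the guarantee holds vacuously for $M>1$. For $M=1$, under the same assumptions and for small $(\varepsilon,\alpha)$, we show that the algorithm returns its initial point whenever that point is the unique solution of the initial problem. This yields Zhao and Luo's guarantee under strict regularity. A short proof of their bilevel characterization of sparsest points is included.

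**Key words.** Polyhedral set, sparsest point, weighted $\ell_1$-algorithm, dual density, duality theory, bilevel programming

**AMS subject classifications:** 90C05, 90C25, 90C26

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$, let $0\ne b\in\mathbb R^m$, and suppose that the polyhedral set

$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\} \tag{1}$$

is nonempty. Writing $\|x\|_0$ for the size of the support of $x$, we call a point of $P$ *sparsest* if it attains

$$k=\min\{\|x\|_0:\ x\in P\}. \tag{2}$$

Problems of this kind are NP-hard [8]. They are commonly approached through $\ell_1$-minimization [2], or through reweighted $\ell_1$-minimization, in which each iterate determines the next weight [1].

A different choice of weight was introduced by Zhao and Kočvara [13] for linear systems and by Zhao and Luo [14] for polyhedral sets; see also the monograph [12]. Since a primal solution is complementary to the dual slack, one looks for a weight whose slack is as dense as possible. This turns (2) into a bilevel program [14, Theorem 3.1]. Xu and Zhao [11] extended the reformulation to problems with noise and side constraints, assuming that a suitable strictly complementary pair exists.

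The main theorem of [14], Theorem 4.2 there, concerns an algorithm based on a convex relaxation of the bilevel program. The algorithm computes a weight $\widetilde w$ subject to a budget $M\ge1$, and then a minimizer $\widetilde x$ of $\widetilde w^Tx$ over $P$. Under assumptions on $A$ and on a merit function, the theorem asserts that, for large $M$ and small parameters $(\varepsilon,\alpha)$, the point $\widetilde x$ is sparsest provided that $\widetilde w^T\widetilde x=1$. The proof in [14] constructs a weight that singles out a sparsest point and estimates its size. It then applies the strict complementarity theorem of Goldman and Tucker [5] and the perturbation theorem of Mangasarian and Meyer [7], and passes to an auxiliary pair of linear programs. Finally, it compares two objective values. We know of no shorter proof in the literature.

In this paper, we keep the final comparison and remove the steps that lead to it. The relaxation does not force the slack to be complementary to any point of $P$. For $M>1$, a multiple of the initial weight is already feasible with a slack that has *no* zero component. Comparison with this point shows that the computed slack is positive as well, and the rest is one differentiation.

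The argument proves the theorem as stated in [14], with any threshold greater than one for $M$ and without using concavity of the merit function. It also changes how the theorem should be read: under its hypotheses and for $M>1$, one always has $\widetilde w^T\widetilde x>1$, so the proviso is never met. We have not seen this noted before. We treat the endpoint $M=1$, where the proviso can be met, by a separate short argument that recovers [14, Theorem 4.7].

Section 2 fixes the notation and records two elementary facts. Section 3 proves the bilevel characterization and recalls the algorithm. The main theorem is proved in Section 4.1, independently of Section 2.2 and Theorem 3.1. The case $M=1$ is treated in Section 4.2.

## 2 Preliminary

### 2.1 Notation

Inequalities between vectors are componentwise, and $e$ is the all-ones vector. For $x\ge0$, let $J_+(x)=\{i:x_i>0\}$. For $J\subseteq\{1,\dots,n\}$, we write $\overline J$ for the complement, $x_J$ for the corresponding subvector, and $A_J$ for the corresponding column submatrix. For a weight $w\ge0$, the weighted $\ell_1$-norm of $x\in P$ is $w^Tx$. We shall often use the identity

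$$w^Tx=b^Ty+s^Tx\qquad\text{for } x\in P \text{ and } s=w-A^Ty. \tag{3}$$

We also use linear programming duality [9] in the following form: if $c^Tx$ is bounded below on $P$, then its minimum is attained and equals $b^Ty$ for some $y$ with $A^Ty\le c$.

### 2.2 Sparsest points and unique minimizers

The two lemmas below are known, and neither is needed for the main theorem. The first is the usual basic-solution argument, as in [14, Lemma 2.1]. The second is a special case of strict complementarity [5]. Its proof follows Mangasarian's observation [6] that a unique minimizer survives small changes of the cost.

**Lemma 2.1.** *If $\bar x$ is a sparsest point of $P$ and $J=J_+(\bar x)$, then the columns of $A_J$ are linearly independent. In particular, $\bar x$ is the only point of $P$ supported in $J$.*

*Proof.* Suppose that $A_Jd=0$ with $d\ne0$. For a suitable real $t$, the vector $\bar x_J+td$ is nonnegative and has a zero component. This gives a sparser point of $P$. $\square$

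**Lemma 2.2.** *If $\bar x$ is the unique minimizer of $w^Tx$ over $P$ and $J=J_+(\bar x)$, then there is a $y$ such that $s=w-A^Ty$ satisfies $s_J=0$ and $s_{\overline J}>0$.*

*Proof.* The closed cone $D=\{d:Ad=0,\ d_{\overline J}\ge0\}$ contains $P-\bar x$. If $0\ne d\in D$, then $\bar x+\tau d\in P$ for small $\tau>0$, so $w^Td>0$. By compactness of the unit sphere, there is a $t>0$ with $w^Td\ge t\|d\|_1$ on $D$. Hence $\bar x$ also minimizes $(w-tu)^Tx$ over $P$, where $u$ is the indicator vector of $\overline J$. Duality gives a $y$ with $A^Ty\le w-tu$ and $b^Ty=w^T\bar x$. Thus $s\ge tu$, and $s^T\bar x=0$ by (3). $\square$

### 2.3 Merit functions

The algorithm replaces $\|s\|_0$ by a smooth function $\mathcal F_\varepsilon(s)$, such as $\sum_i s_i/(s_i+\varepsilon)$. We need only the following property.

**Assumption 2.3.** For each $\varepsilon\in(0,1)$, the function $\mathcal F_\varepsilon$ is continuously differentiable on an open set containing $\mathbb R^n_+$. Given $0<\delta_1<\delta_2$, there is an $\varepsilon^*\in(0,1)$ such that

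$$\|s'\|_0<\|s\|_0\quad\Longrightarrow\quad \mathcal F_\varepsilon(s')<\mathcal F_\varepsilon(s) \tag{4}$$

whenever $\varepsilon\in(0,\varepsilon^*]$, $s,s'\in[0,\delta_2]^n$, and all nonzero components of $s$ are at least $\delta_1$.

This is implied by [14, Assumption 2.5], which in addition requires concavity and a uniform gap in (4).

## 3 The bilevel model and the weighted $\ell_1$-algorithm

The algorithm is motivated by the following result, which is [14, Theorem 3.1]. We prove it by writing down an optimal solution.

**Theorem 3.1.** *The bilevel program*

$$\max_{(w,y,s)}\Big\{\|s\|_0:\ b^Ty=1,\ s=w-A^Ty\ge0,\ w\ge0,\ \min_{x\in P}w^Tx=1\Big\} \tag{5}$$

*has optimal value $n-k$. If $(w^*,y^*,s^*)$ solves (5), then every minimizer $x^*$ of $(w^*)^Tx$ over $P$ is sparsest, and $\|x^*\|_0+\|s^*\|_0=n$. Conversely, if $w^*\ge0$, $\min_{x\in P}(w^*)^Tx=1$, and every minimizer is sparsest, then $(w^*,y^*,s^*)$ solves (5) for some $(y^*,s^*)$.*

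*Proof.* Let $(w,y,s)$ be feasible, and let $x$ minimize $w^Tx$ over $P$. Then $s^Tx=0$ by (3), so

$$\|s\|_0\le n-\|x\|_0\le n-k. \tag{6}$$

Let $\bar x$ be a sparsest point with support $J$. By Lemma 2.1, there is a $y$ with $A_J^Ty=e_J/\|\bar x\|_1$, and then $b^Ty=1$. Put $s_J=0$, $s_i=1+|(A^Ty)_i|$ for $i\notin J$, and $w=A^Ty+s\ge0$. By (3), $w^Tx=1+s^Tx$ on $P$, and this has minimum $1$, attained at $\bar x$. So the value $n-k$ is attained in (5). At any optimal solution, both inequalities in (6) are therefore equalities, which proves the direct assertion.

For the converse, the midpoint of two minimizers is a minimizer, hence sparsest, and its support contains both of their supports. By Lemma 2.1, the two minimizers coincide. Lemma 2.2 now gives $(y^*,s^*)$ with $s^*\ge0$ and $\|s^*\|_0=n-k$, and (3) gives $b^Ty^*=1$. $\square$

Zhao and Luo relax (5) as follows [14, Algorithm 3.3].

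**Algorithm 3.2.** The input is a weight $w^0>0$ and parameters $\varepsilon,\alpha\in(0,1)$.

- *Initialization.* Find a minimizer $x^0$ of $(w^0)^Tx$ over $P$, and put $\gamma^0=(w^0)^Tx^0$. Choose

$$M\ge1,\qquad M^*\ge M\max\{1,\ \|w^0\|_\infty/\gamma^0\}. \tag{7}$$

- *Step 1.* Find a maximizer $(\widetilde w,\widetilde y,\widetilde s)$ of $b^Ty+\alpha\mathcal F_\varepsilon(s)$ over

$$Q=\{(w,y,s):\ s=w-A^Ty\ge0,\ \ b^Ty\le1,\ \ (x^0)^Tw\le M,\ \ 0\le w\le M^*e\}.$$

- *Step 2.* Return a minimizer $\widetilde x$ of $\widetilde w^Tx$ over $P$.

The set $Q$ does not depend on $(\varepsilon,\alpha)$. Since $b\ne0$, we have $\gamma^0>0$, and the normalized weight $v=w^0/\gamma^0$ satisfies

$$v>0,\qquad v^Tx^0=\min_{x\in P}v^Tx=1,\qquad Mv\le M^*e. \tag{8}$$

## 4 Guaranteed performance

We say that a statement holds *for all small* $(\varepsilon,\alpha)$ if there is an $\varepsilon^*\in(0,1)$ with the following property: for each $\varepsilon\in(0,\varepsilon^*]$, there is an $\alpha^*\in(0,1)$ such that the statement holds for all $\alpha\in(0,\alpha^*]$ and all choices of optimal solutions in Steps 1 and 2. This is the order of quantifiers used in [14].

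### 4.1 The generic guarantee

The condition on $A$ is the same as [14, Assumption 4.1].

**Assumption 4.1.** For some $w\ge0$, the set $\{y:A^Ty\le w\}$ is bounded.

As observed in [14], this makes $Q$ compact. Otherwise, there would be a sequence $y^j$ with $A^Ty^j\le M^*e$ and $\|y^j\|_2\to\infty$. A limit point $d$ of $y^j/\|y^j\|_2$ would satisfy $A^Td\le0$, and the set in Assumption 4.1 would contain the ray spanned by $d$.

Part (i) of the next theorem is [14, Theorem 4.2], which asserts that some threshold $\widehat M\ge1$ works.

**Theorem 4.2.** *Let Assumptions 2.3 and 4.1 hold, let $w^0>0$, and let $\widehat M$ be any number greater than $1$. For any $M\ge\widehat M$ and any $M^*$ satisfying (7), the following hold for all small $(\varepsilon,\alpha)$:*

(i) *$\widetilde x$ is a sparsest point of $P$ provided that $\widetilde w^T\widetilde x=1$;*

(ii) *in fact, $\widetilde s>0$, $b^T\widetilde y=1$ and $\widetilde w^T\widetilde x>1$.*

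We first isolate the comparison of objective values, because it is used again in Section 4.2. In [14], this comparison is made with a point built from a sparsest solution. It works equally well for any feasible point with $b^Ty=1$.

**Lemma 4.3.** *Let Assumptions 2.3 and 4.1 hold, and let $(w,y,s)\in Q$ satisfy $b^Ty=1$. Then there is an $\varepsilon^*\in(0,1)$ such that $\|\widetilde s\|_0\ge\|s\|_0$ for all $\varepsilon\in(0,\varepsilon^*]$ and all $\alpha\in(0,1)$.*

*Proof.* Optimality and $b^T\widetilde y\le1=b^Ty$ give $\mathcal F_\varepsilon(\widetilde s)\ge\mathcal F_\varepsilon(s)$. Apply (4), with $\delta_1$ below the nonzero components of $s$ and $\delta_2>\delta_1$ above the components of all slacks occurring in $Q$. $\square$

*Proof of Theorem 4.2.* By (8) and duality, there is a $y^0$ with $A^Ty^0\le v$ and $b^Ty^0=1$. By (8) again,

$$(Mv,\ y^0,\ Mv-A^Ty^0)\in Q,\qquad Mv-A^Ty^0\ge(M-1)v>0.$$

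Lemma 4.3 therefore gives an $\varepsilon^*$ such that $\widetilde s>0$ whenever $\varepsilon\le\varepsilon^*$.

Fix such an $\varepsilon$. Since $Q$ is compact and $b\ne0$, we can choose $\alpha^*\in(0,1)$ with $\alpha^*\|A\nabla\mathcal F_\varepsilon(s)\|_2<\|b\|_2$ throughout $Q$. Let $\alpha\le\alpha^*$. If $b^T\widetilde y<1$, then all inequalities involving $y$ are strict, so $\widetilde y$ is an unconstrained local maximizer of

$$y\mapsto b^Ty+\alpha\mathcal F_\varepsilon(\widetilde w-A^Ty).$$

Hence $b=\alpha A\nabla\mathcal F_\varepsilon(\widetilde s)$, contrary to the choice of $\alpha^*$. Thus $b^T\widetilde y=1$. Since $\widetilde s>0$ and $0\ne\widetilde x\ge0$, identity (3) gives

$$\widetilde w^T\widetilde x=1+\widetilde s^T\widetilde x>1.$$

This proves (ii). Part (i) follows because its proviso cannot occur. $\square$

**Remark 4.4.** Like the theorem in [14], Theorem 4.2 concerns exact solutions of Step 1. The first numerical run in [14, Section 4.2], which has $M=10$, $M^*=20$ and $\alpha=10^{-8}$, reports a weight with $\widetilde w^T\widetilde x=1$. This does not contradict (ii). That weight satisfies $(x^0)^T\widetilde w<M$ and $\widetilde w<M^*e$, and the merit function used there is strictly increasing. Raising $\widetilde w_1$ and $\widetilde s_1$ by the same small amount would improve the objective, so the weight as printed is not an exact solution of Step 1.

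### 4.2 The case $M=1$ and strict regularity

When $M=1$, the positive slack used above is no longer available. If the initial problem has a unique solution, the budget constraint determines the support of $\widetilde s$ instead.

**Theorem 4.5.** *Let Assumptions 2.3 and 4.1 hold, let $M=1$, and let $M^*$ satisfy (7). If $x^0$ is the unique minimizer of $(w^0)^Tx$ over $P$, then $\widetilde x=x^0$ and $\widetilde w^T\widetilde x=1$ for all small $(\varepsilon,\alpha)$.*

*Proof.* Put $J=J_+(x^0)$. Lemma 2.2 gives a $y^0$ such that $s^0=v-A^Ty^0$ vanishes on $J$ and is positive on $\overline J$. By (3) and (8), $b^Ty^0=1$ and $(v,y^0,s^0)\in Q$. Take $\varepsilon^*$ from Lemma 4.3 and fix $\varepsilon\le\varepsilon^*$, so that $\|\widetilde s\|_0\ge|\overline J|$.

We claim that $b^T\widetilde y=1$ for small $\alpha$. This is an instance of exact regularization [3, 7], which on a polytope follows from a standard vertex argument. Choose $\eta>0$ such that each vertex of $Q$ has either $b^Ty=1$ or $b^Ty\le1-\eta$. Let $K$ bound $|\nabla\mathcal F_\varepsilon(s')^Ts|$ over all slacks $s,s'$ occurring in $Q$, and suppose that $2\alpha K<\eta$. By first-order optimality, $(\widetilde w,\widetilde y,\widetilde s)$ maximizes the linear function

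$$L(w,y,s)=b^Ty+\alpha\nabla\mathcal F_\varepsilon(\widetilde s)^Ts$$

over $Q$. It is therefore a convex combination of vertices that maximize $L$. At a vertex with $b^Ty\le1-\eta$, we have

$$L\le1-\eta+\alpha K<1-\alpha K\le L(v,y^0,s^0).$$

So every maximizing vertex has $b^Ty=1$, and the claim follows.

Now (3) and the budget constraint give $\widetilde s^Tx^0=\widetilde w^Tx^0-1\le0$. Thus $\widetilde s_J=0$, and $\|\widetilde s\|_0\ge|\overline J|$ forces $\widetilde s_{\overline J}>0$. On $P$, the functions

$$\widetilde w^Tx=1+\widetilde s^Tx\qquad\text{and}\qquad v^Tx=1+(s^0)^Tx$$

therefore have the same minimum $1$ and the same minimizers, namely the points supported in $J$. Hence $\widetilde x=x^0$. $\square$

For a sparsest point $\bar x$ with support $J$, and for the initial weight $w^0$, put

$$\sigma(\bar x)=\big\|A_{\overline J}^TA_J(A_J^TA_J)^{-1}\big\|_\infty,\qquad \beta=\frac{\|w^0\|_\infty}{\min_i w^0_i}.$$

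By Lemma 2.1, there are finitely many sparsest points. Let $\sigma^*$ be the least value of $\sigma(\bar x)$ among them. Following [14], we call $P$ *strictly regular* if $\sigma^*<1$. The next result is [14, Theorem 4.7]. The dual vector in its proof is the one familiar from the work of Fuchs [4] and Tropp [10].

**Corollary 4.6.** *Let Assumptions 2.3 and 4.1 hold, and let $P$ be strictly regular. Put $\beta^*=1/\sigma^*\in(1,\infty]$. If $\beta<\beta^*$, $M=1$, and $M^*$ satisfies (7), then $\widetilde x$ equals $x^0$ and is a sparsest point of $P$ for all small $(\varepsilon,\alpha)$.*

*Proof.* Let $\bar x$ attain $\sigma^*$, and let $J$ be its support. Put $y=A_J(A_J^TA_J)^{-1}w^0_J$ and $s=w^0-A^Ty$. Then $s_J=0$, and

$$s_i\ge\min_j w^0_j-\sigma^*\|w^0\|_\infty>0\qquad\text{for } i\notin J.$$

By (3), the minimizers of $(w^0)^Tx$ over $P$ are the points supported in $J$. By Lemma 2.1, $\bar x$ is the only such point. Thus $x^0=\bar x$, and Theorem 4.5 applies. $\square$

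The threshold constructed in [14] is $\widehat M=\max\{1,\sigma\beta\}$ with $\sigma>\sigma^*$. It equals $1$ only if $\sigma^*\beta<1$, in which case Corollary 4.6 applies. So Theorem 4.2 and Corollary 4.6 together cover every pair $(M,M^*)$ covered by the original proof.

In general, Theorem 4.2(i) fails for $\widehat M=1$. Consider

$$A=\begin{bmatrix}1&0&1/3&-1\\0&1&1/3&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\end{bmatrix},\qquad w^0=e.$$

Assumption 4.1 holds because $A^Ty\le0$ forces $y=0$. For $y=(1,1)^T$, we have $e-A^Ty=(0,0,1/3,3)^T$, so (3) shows that $x^0=(1,1,0,0)^T$ is the unique initial minimizer. By Theorem 4.5, the algorithm with $M=1$ returns this point, with $\widetilde w^T\widetilde x=1$, for all small $(\varepsilon,\alpha)$. However, $(0,0,3,0)^T\in P$ is sparser.

## 5 Conclusions

The generic guarantee of Zhao and Luo follows from a comparison with a multiple of the initial weight and a first-order condition. Under Assumptions 2.3 and 4.1 and for small $(\varepsilon,\alpha)$, it holds for every $M>1$, because the computed slack is positive and the proviso $\widetilde w^T\widetilde x=1$ is never met. Their guarantee under strict regularity, which has $M=1$, holds because the initial point is already sparsest and the algorithm returns it. These results do not dispute the good empirical performance reported in [14] for $M>1$. They show that explaining it will take a condition other than $\widetilde w^T\widetilde x=1$.
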